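# A POLYNOMIAL ITERATION BOUND FOR FRANK AND WOLFE'S PRIMAL-DUAL QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

The 1956 algorithm of Frank and Wolfe for concave quadratic programs uses one linear program per step, taken over the joint primal and dual constraints. For a solvable problem with $N$ variables and constraints and integer data of length $L$, it is shown to reach an exact solution in $O(NL^2)$ steps, and in $O(NL)$ steps if the step length is limited to one half. Lower bounds and an extension to convex cones are given. Their question about a function that one change of basis can always decrease is answered affirmatively for non-degenerate problems.

## 1. INTRODUCTION

The paper of Frank and Wolfe [8] contains two methods. The one that now bears their names maximizes a concave function by means of linear programs over its own constraint set. Their principal method was for quadratic objectives, and it applies the same iteration to the duality gap on the polyhedron of primal and dual constraints together. They proved that the gap falls at least like $1/k$. A compactness argument then showed that an exact solution eventually appears, but it gave no estimate of when.

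We show that this algorithm, exactly as published, stops after polynomially many steps. The reason is that a short step, which does little for the gap, enlarges some coordinate by a fixed proportion, and this cannot happen often. When its steps are at most one half and its iterates are positive, the algorithm in fact decreases a logarithmic potential function of the kind later used in interior-point methods, although it never evaluates one.

Section 2 states the problem, and Section 3 derives three elementary inequalities.

Section 4 contains the main theorem. A solvable problem with $n$ variables, $m$ constraints and integer data of length $L$ takes $O(NL^2)$ steps, where $N=m+n$. This holds for every pivoting rule and needs no non-degeneracy or strict concavity. If the step length is limited to one half, the gap is bounded by a geometric sequence whose ratio depends on $N$ alone, and $O(NL)$ steps suffice.

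Section 5 examines the limits of this estimate. When the linear programs are solved to optimality, the largest number of steps over all data and initial vertices is $2^{\Theta(N)}$, so the dependence on the data cannot be removed. The square in the main estimate is also necessary if every secondary vertex passing the test of [8] is allowed.

Section 6 takes up a question left open in [8, Section 5]. We give an explicit function of a basic feasible vector which is least exactly at the solutions and can otherwise be decreased along an edge. For a non-degenerate problem this takes one change of basis.

Section 7 extends the convergence theorem to solvable monotone complementarity problems over convex cones, provided that the gaps of the secondary points stay bounded. Standard facts are collected in Section 8 (the Appendix).

Most later work concerns the method that uses only the primal constraints (see [3] and the Additional Bibliography). With exact line search that method can converge at essentially the rate $1/k$ on a quadratic problem [4]. Geometric convergence is known under interiority assumptions [2, 11], or after adding away steps or other modifications [9, 11, 16]. The ratios obtained depend on condition measures of the data, which can be exponentially bad [19]. Wolfe's finite method for the nearest point of a polytope can take exponentially many steps [7]. Closer to the present algorithm is the sequential linear programming method of Marcotte and Dussault [17], for which global convergence and a local rate were proved. We know of no earlier polynomial bound for the algorithm of [8]. The idea of measuring progress by a product of coordinates comes from Karmarkar [13], and its primal-dual form from Tanabe [20] and Todd and Ye [21].

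Our bounds count linear programs over the joint constraints. They do not apply to the method that uses only the primal constraints, and they do not bound the changes of basis within each linear program. Concave quadratic programming has long been known to be solvable in polynomial time [14, 15], and we claim no improvement in its running time.

## 2. THE QUADRATIC PROBLEM

Let $A$ be an $m\times n$ matrix and $C$ a symmetric positive semidefinite $n\times n$ matrix. Vectors are columns, and $'$ denotes transposition. The problem is

**PI**: Maximize $f(x)=p'x-x'Cx$ subject to $x\ge 0$, $Ax\le b$.

Adjoin multipliers $u$ and slack variables $y,v$, and write $z=(x,u,y,v)$. The joint constraints

$$z\ge 0,\qquad Ax+y=b,\qquad 2Cx+A'u-v=p \tag{2.1}$$

will be abbreviated to $z\ge0$, $Bz=d$. The matrix $B$ has $N=m+n$ independent rows and $2N$ columns. From now on *feasible* refers to (2.1), and a *vertex* is a basic feasible vector of (2.1).

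The coordinates of $z$ fall into $N$ pairs, $(x_j,v_j)$ and $(u_i,y_i)$. Write $\bar j$ for the partner of the index $j$, and $\tilde z$ for the row vector with $\tilde z_j=z_{\bar j}$. Then $\tilde wz=\tilde zw$. The *gap* is

$$G(z)=\tfrac12\tilde zz=v'x+u'y .$$

For feasible $z$ it is non-negative, and

$$G(z)=b'u-p'x+2x'Cx. \tag{2.2}$$

**PII**: Find a feasible $z$ with $G(z)=0$.

Such a $z$ is called a *solution*. It is shown in [8, Section 3] that PI has a solution exactly when PII is feasible, and that the solutions of PI are the $x$-parts of those of PII. Moreover, $G(z)$ bounds the amount by which $f(x)$ falls short of its maximum. We assume throughout that PII is feasible.

Two properties of $B$ will be used:

(A) $G(D)\ge0$ whenever $BD=0$. Indeed, $G(D)=2x'Cx$, where $x$ is the $x$-part of $D$.

(B) For every right side $d$ for which the constraints are feasible, a solution exists.

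Both also hold for the linear complementarity problem with any positive semidefinite matrix, symmetric or not [App. b]. Our upper bounds and Theorem 3 therefore apply to that problem as well.

For feasible $w$ and $z$, property (A) gives $G(z-w)=G(z)+G(w)-\tilde wz\ge0$. Hence

$$0\le\tilde wz\le G(w)+G(z). \tag{2.3}$$

We let $\Gamma$ be the largest gap of a vertex and $\gamma$ the smallest positive gap of a vertex. (If every vertex is a solution, there is nothing to compute.)

## 3. THE GAP ALONG A SEGMENT

Let $w$ be feasible, with $G(w)>0$. Following [8], we call a feasible $z$ *secondary* for $w$ if

$$\tilde wz\le G(w). \tag{3.1}$$

By (2.3) every solution is secondary. So is every vertex minimizing the linear form $\tilde wz$, and such a vertex exists [App. a].

Suppose that $z$ is secondary and is not a solution. Put

$$g=G(w),\qquad h=G(z),\qquad a=\tilde wz,\qquad Q=G(z-w)=g+h-a .$$

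Then $0\le a\le g$ and $Q\ge h>0$, and

$$G\big(w+\lambda(z-w)\big)=g-\lambda(2g-a)+\lambda^2Q. \tag{3.2}$$

The minimum over $0\le\lambda\le1$ is attained at

$$\mu=\min\Big\{\frac{2g-a}{2Q},\,1\Big\}, \tag{3.3}$$

which is the step length of [8, (4.7)]. We call $\lambda$ *admissible* if $\mu/2\le\lambda\le\mu$. Both $\mu$ and $\min\{\mu,\frac12\}$ are admissible.

For $\lambda\le\mu$ the last term of (3.2) is at most $\lambda(2g-a)/2$. Since $2g-a\ge g$, we have the

**DESCENT INEQUALITY**: For admissible $\lambda$,

$$G\big(w+\lambda(z-w)\big)\le\big(1-\tfrac12\lambda\big)\,g. \tag{3.4}$$

Call the step *short* if $\mu\le\frac12$, and *long* otherwise. For a short step $\mu Q=g-a/2$, so that

$$\mu h=\mu Q-\mu(g-a)\ \ge\ g-\tfrac12a-\tfrac12(g-a)=\tfrac12 g .$$

Since $\lambda\tilde zz=2\lambda h\ge\mu h$, we obtain the

**GROWTH INEQUALITY**: For a short step and admissible $\lambda$,

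$$\tilde z(\lambda z)\ge\tfrac12 g,\qquad\text{while}\qquad \tilde zw\le g. \tag{3.5}$$

Thus, however small $\lambda$ may be, the vector $\lambda z$ is at least half as large as $w$ when both are measured by the non-negative form $\tilde z$.

Finally, let $R(z)$ be the sum of $\sqrt{z_jz_{\bar j}}$ over the $N$ pairs. This function is concave for $z\ge0$, and

$$\sqrt{G(z)}\le R(z)\le\sqrt{N\,G(z)} .$$

If $w$ is a convex combination of vertices that are not solutions, concavity gives $R(w)\ge\sqrt\gamma$. This proves the

**TERMINATION CRITERION**: If $w$ is a convex combination of vertices none of which is a solution, then

$$G(w)\ge\gamma/N. \tag{3.6}$$

We record three more facts for use in Section 5. First,

$$\mu\le g/h,\qquad\text{and}\qquad \mu=1\ \text{ if and only if }\ a\ge2h. \tag{3.7}$$

Both statements follow from (3.3). Next, the point $W=w+\mu(z-w)$ satisfies

$$\tilde Wz=2G(W). \tag{3.8}$$

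For $\mu=1$ this holds because $W=z$. For $\mu<1$ it expresses the vanishing of the derivative of (3.2).

## 4. THE COMPUTATION

**THE ALGORITHM**:

*Phase I*: Find a vertex $w_1$. Stop if it is a solution.

*Phase II*: Given $w_k$, find a vertex $z_k$ that is secondary for $w_k$. Stop if $z_k$ is a solution. Otherwise choose an admissible $\lambda_k$ and set

$$w_{k+1}=w_k+\lambda_k(z_k-w_k).$$

This completes the $k$th *step*. Repeat Phase II with $w_{k+1}$.

In [8] the vertex $z_k$ is found by applying the simplex method to the form $\tilde w_kz$ until a solution or a secondary vertex is met, and $\lambda_k=\mu_k$. This is one of the choices allowed here. The number of linear programs used in Phase II exceeds the number of completed steps by one.

**THEOREM 1**: *Let PII be feasible, and suppose that the algorithm has completed $k$ steps, with any secondary vertices and any admissible step lengths. Then*

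$$G(w_{k+1})\le5N\Gamma\,e^{-\sqrt{k/(36N)}}\qquad\text{and}\qquad k\le36N\ln^2\frac{5N^2\Gamma}{\gamma}. \tag{4.1}$$

*If no step length exceeds $\frac12$, then*

$$G(w_{k+1})\le5N\Gamma\,e^{-k/(44N)}\qquad\text{and}\qquad k\le44N\ln\frac{5N^2\Gamma}{\gamma}. \tag{4.2}$$

**PROOF OF CONVERGENCE**: Write $g_i=G(w_i)$. These numbers decrease by (3.4), and they are positive by (3.6). Put

$$\Lambda=\ln\frac{g_1}{g_{k+1}},\qquad \ell=\ln\frac{5N\Gamma}{g_{k+1}} .$$

Since $g_1\le\Gamma$ and $\ln5>1.6$, we have $0\le\Lambda\le\ell-1.6$.

(a) *Long steps.* The Descent Inequality gives $g_{i+1}\le e^{-\lambda_i/2}g_i$, whence

$$\sum_{i=1}^k\lambda_i\le2\Lambda. \tag{4.3}$$

A long step has $\lambda_i>\frac14$, so there are at most $8\Lambda$ long steps. Likewise, at most $4\Lambda$ steps have $\lambda_i>\frac12$.

Call a maximal sequence of consecutive steps with $\lambda_i\le\frac12$ a *block*. Every short step belongs to a block. The number $\beta$ of blocks is at most $4\Lambda+1$, and it is at most 1 under the hypothesis of (4.2).

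(b) *A product.* For each of the $2N$ coordinates choose a vertex at which that coordinate is largest, and let $E$ be the sum of the chosen vertices. Every convex combination of vertices lies between $0$ and $E$. By (2.3),

$$\tilde zE\le4N\Gamma\quad\text{for every vertex }z. \tag{4.4}$$

Coordinates with $E_j=0$ vanish in all the vectors considered below, and we omit them. For $U>0$, let $\Pi(U)$ be the product of the remaining coordinates.

If $D\ge0$, then $\Pi(U+D)\ge\Pi(U)$. If also $c$ is a non-negative row vector with $cU>0$, then $cD/cU\le\max_jD_j/U_j$, and so

$$\Pi(U+D)\ge\Big(1+\frac{cD}{cU}\Big)\,\Pi(U). \tag{4.5}$$

(c) *Short steps.* Consider a block consisting of the steps $i=r,\dots,s-1$. Define

$$T_r=1,\qquad T_{i+1}=\frac{T_i}{1-\lambda_i},\qquad \varepsilon=\frac{g_{k+1}}{4N\Gamma},\qquad U_i=T_iw_i+\varepsilon E .$$

The factors $T_i$ turn interpolation into addition:

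$$U_{i+1}=U_i+T_{i+1}\lambda_iz_i. \tag{4.6}$$

Hence $\Pi(U_i)$ never decreases within the block.

Suppose that step $i$ is short. Using (3.5), (4.4) and $T_{i+1}\ge T_i\ge1$, we find

$$0<\tilde z_iU_i\le T_ig_i+g_{k+1}\le2T_ig_i,\qquad \tilde z_i(U_{i+1}-U_i)\ge\tfrac12T_ig_i .$$

The strict inequality holds because $\tilde z_iE\ge\tilde z_iz_i>0$. Taking $c=\tilde z_i$ in (4.5) gives

$$\Pi(U_{i+1})\ge\tfrac54\,\Pi(U_i). \tag{4.7}$$

On the other hand, $U_r\ge\varepsilon E$ and $U_s\le(T_s+\varepsilon)E$. Since $\varepsilon\le\frac14$,

$$\frac{\Pi(U_s)}{\Pi(U_r)}\le\Big(\frac{T_s+\varepsilon}{\varepsilon}\Big)^{2N}\le\big(T_s\,e^{\ell}\big)^{2N}. \tag{4.8}$$

Now $-\ln(1-\lambda)\le\frac32\lambda$ for $0\le\lambda\le\frac12$, and $2/\ln\frac54<9$. By (4.7) and (4.8), the number of short steps in the block is therefore at most

$$9N\Big(\ell+\tfrac32\sum_{i=r}^{s-1}\lambda_i\Big).$$

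(d) *The count.* Sum over the blocks, use (4.3), and add the long steps:

$$k\le9N(\beta\ell+3\Lambda)+8\Lambda\le9N\beta\ell+35N\ell. \tag{4.9}$$

If $\beta\le1$, this gives $k\le44N\ell$. In general $\beta\le4(\ell-1.6)+1$, so

$$k\le36N\ell^2-57.6N\ell+44N\ell\le36N\ell^2 .$$

These are the first inequalities of (4.2) and (4.1), respectively.

(e) *Finiteness.* The point $w_{k+1}$ is a convex combination of $w_1,z_1,\dots,z_k$, none of which is a solution. The Termination Criterion gives $\ell\le\ln(5N^2\Gamma/\gamma)$, and the remaining inequalities follow. The proof is complete.

**THE POTENTIAL**: The argument has a familiar form when $w>0$ and $\lambda\le\frac12$. Let

$$\Psi(w)=8N\ln G(w)-\sum_j\ln w_j .$$

This is a potential function of the type studied in [20, 21]. In one step its first term falls by at least $4N\lambda$, by (3.4). Multiplying $w$ by $1-\lambda$ raises the second term by at most $3N\lambda$. Adding $\lambda z$ does not raise that term, and in a short step lowers it by at least $\ln\frac32$, by (3.5) and (4.5). A long step has $N\lambda>\frac14$. Thus every such step lowers $\Psi$ by at least $\frac14$. The term $\varepsilon E$ in the proof is what allows the algorithm to start on the boundary.

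**COMPUTATION TIME**: Let $B$ and $d$ be integral, of total binary length $L$, and let $\Delta$ be the largest absolute value of a subdeterminant of $[B\ \ d]$. Then $\Gamma/\gamma\le N\Delta^4$ and $\log(N\Delta)=O(L)$ [App. c]. The original algorithm therefore makes

$$O\big(N\log^2(N\Delta)\big)=O(NL^2)$$

steps. If the constant 1 in (3.3) is replaced by $\frac12$, it makes $O(N\log(N\Delta))=O(NL)$ steps.

Exact step lengths may produce very long numbers. To avoid this, take for $\lambda_k$ the largest power of 2 not exceeding $\min\{\mu_k,\frac12\}$, which is admissible. By (3.3) and (3.6), $\mu_k\ge g_k/(4\Gamma)\ge\gamma/(4N\Gamma)$, so $\lambda_k$ has $O(L)$ digits.

The coordinates of $w_{k+1}$ are at most $\Delta$. They have a common denominator consisting of $k+1$ basis determinants and a power of 2, and so they have $O(kL)$ digits. With any polynomial-time routine that returns an optimal vertex of a linear program, this rounded algorithm runs in polynomial time.

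## 5. LIMITS OF THE ESTIMATE

In this section the step length is the original one, $\lambda_k=\mu_k$.

**THEOREM 2**:

(i) *If PII has $M$ vertices, the number of steps is $O(M^2\log 2M)$, for all real data and all choices of secondary vertices. Since $M\le4^N$, it is at most $2^{O(N)}$.*

(ii) *For each $r\ge2$ there is a problem with $N=5r+5$, with $C$ of rank one and rational data of length $O(2^r)$, having the following property. From a suitable initial vertex, at least $\lfloor2^r/6\rfloor-1$ steps are made whenever each $z_k$ minimizes $\tilde w_kz$.*

(iii) *For each $r\ge2$ there is a problem with $N=2r+2$ and $\Gamma/\gamma=4^r$ for which some choice of initial and secondary vertices gives $\Omega(r^3)$ steps as $r\to\infty$. Hence the order of the bound on $k$ in (4.1) is attained.*

**PROOFS**:

(a) *The upper bound.* Divide the steps into consecutive groups of $M+1$. In each complete group some vertex is used twice, say $z_s=z_t$ with $s<t$. Coordinatewise,

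$$w_t\ge w_{s+1}\prod_{s<i<t}(1-\mu_i).$$

By (3.1) and (3.8),

$$g_{s+1}\ge g_t\ge\tilde w_tz_t\ge2g_{s+1}\prod_{s<i<t}(1-\mu_i).$$

The $\mu_i$ of the group therefore sum to at least $\frac12$, and by (3.4) the gap is multiplied by at most $e^{-1/4}$ across the group. Also, some $\mu_i$ with $s<i<t$ is at least $1/(2M)$. Mark the corresponding vertex $z_i$. By (3.7) and the minimality of the step,

$$g_{i+1}\le G(z_i)\le2Mg_i .$$

If the same vertex is marked in two groups whose numbers differ by $q$, these inequalities give $1\le2Me^{-(q-1)/4}$. Each vertex is thus marked at most $2+4\ln2M$ times, which proves (i).

(b) *An exponential example.* Let $R_j=2^{2^{r-j}}$ for $0\le j\le r$. The non-negative variables are $\tau,\eta^+,\eta^-$ and $\alpha_j,\beta_j$ for $1\le j\le r$. Write $\eta=\eta^+-\eta^-$, $\alpha_0=1$ and $\beta_0=\tau$. The problem is to maximize $-\tau-\eta^2/8$ subject to

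$$\begin{gathered}\beta_j\le R_j\alpha_{j-1},\qquad\beta_j\le R_j\beta_{j-1},\qquad R_j\alpha_j+\beta_j/R_j\le\alpha_{j-1}+\beta_{j-1}\qquad(1\le j\le r),\\ \eta^++\eta^-\le\alpha_r,\qquad\eta^++\eta^-\le\beta_r .\end{gathered} \tag{5.1}$$

These constraints approximate a parabola by repeated folding, in the manner of Ben-Tal and Nemirovski's approximation of the circle [23]. We need two properties of them.

First, (5.1) implies $\eta^2\le\tau$. For with $\theta=\beta_j/R_j$,

$$\alpha_j\beta_j\le\theta(\alpha_{j-1}+\beta_{j-1}-\theta)=\alpha_{j-1}\beta_{j-1}-(\alpha_{j-1}-\theta)(\beta_{j-1}-\theta)\le\alpha_{j-1}\beta_{j-1},$$

and so $\eta^2\le\alpha_r\beta_r\le\alpha_0\beta_0=\tau$.

Second, if $1/R_0\le2|\eta|\le R_0$, then (5.1) can be satisfied with this $\eta$ and $\tau=4\eta^2$. Take

$$\alpha_j=\max\{\alpha_{j-1},\beta_{j-1}\}/R_j,\qquad\beta_j=R_j\min\{\alpha_{j-1},\beta_{j-1}\}.$$

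The product $\alpha_j\beta_j$ remains $4\eta^2$. By induction, the ratio $\alpha_j/\beta_j$ lies between $R_j^{-2}$ and $R_j^2$. Since $R_r=2$, both $\alpha_r$ and $\beta_r$ are at least $|\eta|$.

Now pass to PII, and put $t(z)=\tau+b'u$. Since $b\ge0$, we have $t(z)\ge\eta^2$. By (2.2) and the formula in (A),

$$G(z)=t(z)+\tfrac14\eta^2,\qquad \tilde wz=t(w)+t(z)+\tfrac12\omega\eta, \tag{5.2}$$

where $\omega$ is the value of $\eta$ at $w$.

Fix an $x$ satisfying (5.1). By duality [App. a], the least value of $b'u$ compatible with (2.1) is the maximum of $-\hat\tau-\eta\hat\eta/4$ over all $\hat x$ satisfying (5.1). Since $\hat\tau\ge\hat\eta^2$, this is at most $\eta^2/64$. Every $\eta$ with $1/R_0\le2|\eta|\le R_0$ therefore occurs at a feasible $z$ with $t(z)\le5\eta^2$.

Let $w$ be feasible, with $10/R_0\le|\omega|\le1$, and let $z$ minimize $\tilde wz$. Comparison with a point having $\eta=-\omega/20$ shows that

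$$\eta^2+\tfrac12\omega\eta\ \le\ t(z)+\tfrac12\omega\eta\ \le\ -\omega^2/80 .$$

It follows that

$$|\omega|/40\le|\eta|\le|\omega|/2,\qquad t(z)\le\omega^2/4. \tag{5.3}$$

In particular, $z$ is not a solution. Furthermore,

$$\tilde wz-2G(z)=t(w)-t(z)+\tfrac12\omega\eta-\tfrac12\eta^2\ \ge\ \omega^2\big(1-\tfrac14-\tfrac14-\tfrac18\big)>0,$$

so $\mu=1$ by (3.7), and the next iterate is $z$.

Take for $w_1$ a vertex minimizing $\tilde wz$, where $w$ is any feasible point with $\omega=1$. By induction using (5.3), we have $40^{-k}\le|\eta|\le1$ at $w_k$, and step $k$ is completed, as long as $40^{k+1}\le R_0$. Since $40<2^6$, this proves (ii).

(c) *A cubic example.* Take non-negative variables $\eta_1,\dots,\eta_r,\xi_1,\dots,\xi_r$, and maximize $-\frac12|\eta|^2$ subject to

$$\sum_j\eta_j+\sum_i(1-2^{-i})\xi_i\le1,\qquad\sum_i\xi_i\le1 .$$

The condition $v\ge0$ in (2.1) is redundant here. The vertices of PII are therefore the vertices of this polytope, taken with $u=0$. Their $\eta$-parts are $0$ and the vectors $2^{-i}e_j$, where $0\le i\le r$ and $e_j$ is the $j$th unit vector. We name a vertex by its $\eta$-part. When $u=0$,

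$$G(z)=|\eta(z)|^2,\qquad\tilde wz=2\,\eta(w)'\eta(z).$$

Thus $\Gamma=1$ and $\gamma=4^{-r}$.

Let $c$ be the least integer with $4^c\ge3r$. Suppose that the current point is the vertex $2^{-i}e_1$, with $i\le r-2$. For $j=2,\dots,r$ in turn, use the vertices $2^{-l}e_j$ for $l=0,1,\dots,i-c$, in that order. (There are none if $i<c$.)

Each of these vertices is secondary when it is used. For $l=0$ we have $\tilde wz=0$. For $l>0$, applying (3.8) to the preceding step gives $\tilde wz=G(w)$.

By (3.7) the step toward $2^{-l}e_j$ has length at most $4^{l-i}$. All these lengths sum to at most $\frac43r4^{-c}<\frac12$, so afterwards $\eta_1\ge2^{-i-1}$. The vertex $z=2^{-i-2}e_1$ then satisfies

$$2G(z)\le\tilde wz=2^{-i-1}\eta_1\le\eta_1^2\le G(w).$$

It is secondary, and the step toward it has length 1.

We have passed from $2^{-i}e_1$ to $2^{-i-2}e_1$ in at least $(r-1)(i-c+1)$ steps. Starting from $e_1$ and summing over even $i\le r-2$ gives $\Omega(r^3)$ steps. This proves (iii).

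## 6. OBITER DICTA

Frank and Wolfe asked whether some function on the vertices of PII is least at a solution and can be decreased by one change of basis at every other vertex. They observed that two natural candidates, both studied by Barankin and Dorfman [1], have false local minima. One is the gap, and the other counts the violations of complementarity. We show that the second succeeds if its ties are broken by a sum.

For a vertex $z$, put

$$V(z)=\{j: z_jz_{\bar j}>0\},\qquad S(z)=\sum_{j\in V(z)}z_j,\qquad\Phi(z)=|V(z)|+\frac{S(z)}{1+S(z)} .$$

The function $\Phi$ does not involve the data of the problem. It is non-negative and vanishes exactly at the solutions.

**THEOREM 3**: *Every vertex of PII that is not a solution has an adjacent vertex with a smaller value of $\Phi$. If PII is non-degenerate, that vertex is reached by a single change of basis.*

**PROOF**: Let $z$ be the given vertex, and write $V=V(z)$, so that $|V|\ge2$. Put

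$$H=\{j:z_j=0<z_{\bar j}\},\qquad O=\{j:z_j=z_{\bar j}=0\}.$$

For $\rho>0$, let $w$ equal 1 on $V$, $\rho$ on the partners of $H$, and 0 elsewhere. The problem with right side $Bw$ is feasible, so by (B) it has a solution $Z$. Applying (2.3) to that problem gives

$$\sum_{j\in V}Z_j+\rho\sum_{j\in H}Z_j=\tilde wZ\le G(w)=\tfrac12|V| .$$

Hence $D=Z-w$ satisfies

$$BD=0,\qquad D_j\ge0\ \ (j\in H\cup O),\qquad\sum_{j\in V}D_j\le-1, \tag{6.1}$$

and also $\sum_{j\in H}D_j\le|V|/(2\rho)$.

Moreover, $D$ vanishes on some set $J$ consisting of one index from each pair in $O$. There are finitely many such sets, so one of them occurs for arbitrarily large $\rho$. For that $J$, the linear form $\sum_{j\in H}D_j$ has infimum zero under (6.1) and the equations $D_j=0$ $(j\in J)$. The infimum is attained [App. a], so (6.1) has a solution $D$ that vanishes on $H\cup J$.

Let $F$ be the face of the feasible set on which the coordinates in $H\cup J$ vanish. For small $\varepsilon>0$ the point $z+\varepsilon D$ lies in $F$. Therefore $z$ does not minimize the non-negative form $\sum_{j\in V}z_j$ on $F$, and some adjacent vertex $\hat z$ in $F$ gives this form a smaller value [App. a].

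On $F$ every pair outside $V$ has a zero member, so $V(\hat z)\subseteq V$. If the inclusion is strict, then $\Phi(\hat z)<|V|\le\Phi(z)$. If it is not, then $S(\hat z)<S(z)$. In either case $\Phi(\hat z)<\Phi(z)$, and the proof is complete.

In the non-degenerate case the theorem gives a pivoting rule. Take $\sum_{j\in V}z_j$ as the objective, and bring in any variable that has negative reduced cost and a non-basic partner. The proof shows that there is one, and every such change of basis lowers $\Phi$.

This restriction on the entering variable is due to Wolfe [22], and the argument is in the spirit of the classical pivoting methods [5, 6, 10]. Wolfe's method passes through points that violate (2.1). The rule above may start at any vertex of (2.1), however many pairs are violated, and it remains feasible. We do not claim a polynomial bound on its number of changes of basis.

## 7. CONIC PROGRAMMING

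The convergence proof of Section 4 makes little use of the fact that the constraints are polyhedral. Let $K$ be a closed, pointed convex cone with interior points, and let $K^*$ be its dual. For $z=(x,s)$ put $\tilde z=(s',x')$ and $G(z)=x's$. Consider

**PK**: Find $z\in K\times K^*$ with $Bz=d$ and $G(z)=0$.

We assume that (A) holds and that a solution exists. This includes the optimality conditions of a concave quadratic program with semidefinite or second-order cone constraints, whenever an optimum and its multipliers exist.

Inequality (2.3) still holds, so secondary points exist. The Descent and Growth Inequalities hold with the same proofs. Run Phase II from any feasible $w_1$, using arbitrary secondary points in place of vertices, and stop if a solution is met.

Let $\nu\ge2$ be the parameter of a logarithmically homogeneous self-concordant barrier for $K\times K^*$. One may take $\nu=2r$ for semidefinite matrices of order $r$, $\nu=4$ for a second-order cone, and $\nu=2\dim K$ in all cases [App. d]. The barrier is used only in the proof.

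**THEOREM 4**: *Suppose that $k\ge1$ steps have been completed with admissible step lengths, and that $w_1,z_1,\dots,z_k$ all have gap at most $\Gamma$. Then*

$$G(w_{k+1})\le6k\Gamma\,e^{-\sqrt{k/(18\nu)}} .$$

*If no step length exceeds $\frac12$, then*

$$G(w_{k+1})\le6k\Gamma\,e^{-k/(22\nu)} .$$

One $\Gamma$ serves for all $k$ if the secondary points are sought in a fixed compact subset of the feasible set containing a solution. No error bound, strict complementarity or interior feasible point is required.

**PROOF**: We may suppose that $g_{k+1}>0$. Order vectors by the cone $K\times K^*$, and let $\Pi=e^{-\varphi}$, where $\varphi$ is the barrier. Then $\Pi$ is homogeneous of degree $\nu$ and non-decreasing in this order. It satisfies (4.5) for every $c$ in the dual cone with $cU>0$ [App. d], and in particular for $c=\tilde z_i$.

Choose an interior point $E_0$ of the cone so small that $\tilde z_iE_0\le\Gamma$ for $i\le k$, and put

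$$E=E_0+w_1+z_1+\dots+z_k .$$

Then $E$ is interior, and $0\le w_i\le E$ for $i\le k+1$. By (2.3),

$$\tilde z_iE\le(2k+3)\Gamma\le5k\Gamma .$$

Now take $\varepsilon=g_{k+1}/(5k\Gamma)$ and $\ell=\ln(6k\Gamma/g_{k+1})$. We again have $\Lambda\le\ell-1.6$. Part (a) of the proof of Theorem 1 is unchanged, and so are (4.6) and (4.7). Since $\varepsilon\le\frac15$, inequality (4.8) holds with the exponent $\nu$ in place of $2N$.

The count (4.9) thus holds with $\nu/2$ in place of $N$. It gives $k\le18\nu\ell^2$ in general, and $k\le22\nu\ell$ if no step length exceeds $\frac12$. These are the two assertions.

Finite termination is not asserted here, since the feasible set may have infinitely many extreme points.

## 8. APPENDIX

(a) A linear form that is bounded below on a non-empty polyhedron attains its minimum. If the polyhedron lies in the non-negative orthant, the minimum is attained at a vertex, and every non-minimizing vertex has an adjacent vertex of smaller value. Under non-degeneracy, adjacent vertices differ by one change of basis. The duality theorem states that

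$$\max\{c'x:x\ge0,\ Ax\le b\}=\min\{b'u:u\ge0,\ A'u\ge c\}$$

whenever the left side is finite. See [6].

(b) Property (B) for (2.1) is the combination of the Boundedness and Solution Criteria of [8, Section 3], applied with arbitrary $b$ and $p$. For the system $s=Px+q$, $x\ge0$, $s\ge0$, where $x'Px\ge0$ for all $x$, property (A) is immediate. Property (B) is then the theorem that a feasible positive semidefinite complementarity problem is solvable [5, Section 3.1].

(c) If $B$ and $d$ are integral, Cramer's rule puts every positive coordinate of a vertex between $1/\Delta$ and $\Delta$. Hence $\Gamma\le N\Delta^2$ and $\gamma\ge\Delta^{-2}$. Hadamard's inequality gives $\log\Delta=O(L)$.

(d) Let $\varphi$ be a logarithmically homogeneous self-concordant barrier with parameter $\nu$ for a closed pointed cone $\mathcal K$ with interior points, so that $\varphi(tU)=\varphi(U)-\nu\ln t$. Such a barrier exists with $\nu=\dim\mathcal K$ [12]. The standard barriers for the semidefinite and second-order cones have parameters $r$ and 2, and parameters add under products [18].

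For interior $U$, write $\|D\|_U=(D'\nabla^2\varphi(U)D)^{1/2}$. We use two facts from [18, Chapter 2]:

1. If $\|D\|_U\le1$, then $U-D\in\mathcal K$.
2. If $D\in\mathcal K$, then $\|D\|_U\le-\nabla\varphi(U)'D$.

The second shows that $e^{-\varphi}$ is non-decreasing in the order of $\mathcal K$. The first shows that $cD\le\|D\|_U\,cU$ for every row vector $c$ that is non-negative on $\mathcal K$. For $D\in\mathcal K$ and $cU>0$, they combine to give

$$-\frac{d}{dt}\varphi(U+tD)\ge\frac{cD}{cU+t\,cD}\qquad(t\ge0).$$

Integration from 0 to 1 yields (4.5) for $\Pi=e^{-\varphi}$.

## ADDITIONAL BIBLIOGRAPHY

(Items 4 and 5 treat variational inequalities, with prescribed step lengths and linear programs over the original constraint set.)

1. Braun, G., Carderera, A., Combettes, C. W., Hassani, H., Karbasi, A., Mokhtari, A., and Pokutta, S., Conditional Gradient Methods, arXiv:2211.14103 (2022).
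2. Peña, J., and Rodríguez, D., "Polytope conditioning and linear convergence of the Frank-Wolfe algorithm," arXiv:1512.06142 (2015).
3. Pokutta, S., "Frank-Wolfe beyond 1/t convergence," arXiv:2604.28006 (2026).
4. Hough, M., "Convergence of the Frank-Wolfe algorithm for monotone variational inequalities," arXiv:2603.12104 (2026).
5. Harks, T., "Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes," arXiv:2610.17127 (2026).
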